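\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\DS}{\mathrm{DS}}
\newcommand{\AC}{\widehat{\mathrm{AC}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{\Large\textbf{Size Control in Directed Acyclic Graph Testing via\\ a Single Characteristic Function Inequality}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we give a short proof of the size theorem for the test of a directed edge due to Shi, Zhou and Li. The theorem says that their statistic is asymptotically standard normal under the null, and their $p$-value asymptotically valid, when either the number of subjects or the length of each series diverges. We derive it from one elementary inequality for the characteristic function of a weighted sum. Constant weights give the normal limit of the numerator, and Gaussian weights give the consistency of the denominator. The argument treats all growth regimes together. It needs no oracle statistic, no coupling and no imported central limit theorem, and it works under weaker conditions than the original.
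\end{abstract}

\noindent{\bf Key Words:} Batch means; Characteristic function; Directed acyclic graph; Double robustness; Strong mixing.

\section{Introduction}

A directed acyclic graph (DAG) records which variables in a system act directly on which others. In applications such as brain imaging, the graph must be inferred from several subjects, each observed over time, and either the subjects or the time points may be few. \citet{SZL}, henceforth SZL, introduced a test for a single edge in this setting, called SUGAR. Their main guarantee, Theorem 2 of their paper, is that the test has asymptotically valid size when either the number $N$ of subjects or the number $T$ of time points diverges.

The proof in SZL has six steps. The first three compare the statistic with an oracle version built from the true nuisance functions, and bound three remainders using Berbee's coupling. The fourth proves a normal limit for the oracle in two growth regimes, quoting a central limit theorem for mixing sequences in one of them. The fifth treats the variance estimator in three regimes, with a further coupling. The sixth transfers the conclusions back from the oracle.

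A neighboring literature concerns conditional independence testing. Tests based on products of residuals were studied for independent data by \citet{SP} and \citet{SXBL}, and recently for time series by \citet{SS} and \citet{XZYS}. The last two papers analyze other statistics, computed from a single trajectory, and also proceed by comparison with an oracle. We know of no later proof of the theorem of SZL itself.

Our proof conditions on the training half of the data and works with the fitted scores as they are. The accuracy of the learners then matters only for the mean of the scores. Everything else follows from an inequality of the form
\[
\left|\E e^{\ii S}-e^{-\Var(S)/2}\right|\le 40\,\delta(L)\sum_t a_t^2+L^2\sum_t|a_t|^3,
\qquad S=\sum_t a_t\xi_t,
\]
where $\{\xi_t\}$ is a centered mixing sequence, $L$ is any positive integer, and $\delta(L)\to0$ as $L\to\infty$. Three ideas make the argument short, and each has antecedents.

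First, no oracle is needed once the normal approximation is uniform over the possible outcomes of training. Conditioning on one half and studentizing on the other is a familiar device; see, e.g., \citet{KR}. Our bound on the mean is the usual product bound of double machine learning \citep{DML}, and also appears in the third step of SZL.

Second, the inequality is proved with adjacent blocks, so there are no gaps to discard and no block lengths to match to the mixing rate. This is the scheme of \citet{Newman} for associated variables; see \citet{AO} for an extension. We make it work under mixing by telescoping two exponentials in opposite directions. A related one-sided telescoping occurs in \citet{Rio}.

Third, the Laplace transform of a sum of squares is the characteristic function of a sum with Gaussian weights. By this classical identity, often named after Hubbard and Stratonovich, the same inequality also controls the variance estimator.

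Normal limits for mixing sums \citep{Ibragimov,PU} and the consistency of batch means \citep{Carlstein} are of course well known, and our contribution is the short route to the theorem. The only result on dependent variables that we quote is Davydov's covariance inequality for two random variables.

Section \ref{sec:form} sets up the model, and Section \ref{sec:test} recalls the test. Section \ref{sec:theory} states the theorem and checks that it contains that of SZL. The complete proof is in the Appendix.

\section{Problem Formulation}\label{sec:form}

\subsection{DAG model and hypotheses}

Let $X=(X_1,\ldots,X_d)^\top$ be indexed by the nodes of a DAG, and write $\PA_j$ and $\DS_j$ for the parents and the descendants of node $j$. The model is
\begin{equation}\label{eq:model}
X_j=f_j(X_{\PA_j})+\varepsilon_j,\qquad j=1,\ldots,d,
\end{equation}
with independent, centered errors. For given nodes $j\ne k$, the null hypothesis is $H_0(j,k):k\notin\PA_j$. As in SZL, the variables have finite fourth moments. The model, including $d$, may change with the sample size, provided that $\E X_j^4$ and $\E X_k^4$ stay bounded.

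\subsection{Time-dependent observational data}

We observe vectors $\X_{i,t}$ for subjects $i=1,\ldots,N$ and times $t=1,\ldots,T$, where $N$ is even. The trajectories of different subjects are independent, and each $\X_{i,t}$ has the law of $X$. SZL also take the trajectories to be stationary and identically distributed, which we do not need. Put $n=NT/2$. All limits are along an arbitrary sequence of pairs $(N,T)$ with $n\to\infty$.

\section{Testing Procedure}\label{sec:test}

\subsection{The learners}

The subjects are split at random into halves $\mathcal I_1$ and $\mathcal I_2$. Fix $s\in\{1,2\}$; we mostly omit it from the notation. The half $\mathcal I_s$ is used to compute an estimate $\AC_j$ of the ancestors of $j$. Let
\[
\cE_s=\{k\in\AC_j\},\qquad \cM=\AC_j-\{k\}.
\]
Outside $\cE_s$, the procedure stops and reports $p^{(s)}=1$. On $\cE_s$, the same half supplies three more objects:
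\begin{enumerate}[(a)]
\item an estimate $\widehat g$ of $g(x)=\E(X_j\mid X_\cM=x)$;
\item a generator $\mathbb G$, such that $\mathbb G(x,Z)$, with $Z$ a noise vector, imitates the law of $X_k$ given $X_\cM=x$;
\item a bounded function $h(X_k,X_\cM)$, which we scale so that $|h|\le1$.
\end{enumerate}
SZL use neural networks for (a) and (b). For (c), they draw $B$ candidates $h_b$, of the form $\cos(\omega X_k)$ or $\sin(\omega X_k)$ with standard normal $\omega$, and select the one whose standardized measure on $\mathcal I_s$ is largest in absolute value. We allow any learners and any selection rule.

Let $\cF_s$ be the $\sigma$-field generated by the split, the data in $\mathcal I_s$, and the auxiliary randomness used so far, including the frequencies $\omega$. Thus $h$ is fixed given $\cF_s$, as it is under the conditioning in the proof of SZL. We write $\E_s$ and $\|\cdot\|_{p,s}$ for expectation and $L^p$ norm given $\cF_s$. Inside them, $X$ and $Z$ denote fresh independent copies.

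\subsection{Test statistic and $p$-value}

For each held-out subject $i\notin\mathcal I_s$ and each $t$, draw new independent noise vectors $Z_{i,t}^{(1)},\ldots,Z_{i,t}^{(M)}$, and form the score $W_{i,t}=\{\X_{i,t,j}-\widehat g(\X_{i,t,\cM})\}R_{i,t}$, where
\[
R_{i,t}=h(\X_{i,t,k},\X_{i,t,\cM})-\frac1M\sum_{m=1}^M h\big\{\mathbb G(\X_{i,t,\cM},Z_{i,t}^{(m)}),\X_{i,t,\cM}\big\}.
\]
List the scores in time order, one subject after another, as $W_1,\ldots,W_n$, and let $\widehat I$ be their average. For a divisor $K$ of $T$, cut the list into $J=n/K$ consecutive batches of length $K$. The cross-fitted statistic of SZL is
\[
\widehat T^{(s)}=\frac{\sqrt n\,\widehat I}{\widehat\sigma},\qquad
\widehat\sigma^2=\frac1n\sum_{\ell=1}^J\Big\{\sum_{t\in\text{batch }\ell}(W_t-\widehat I)\Big\}^2,
\]
where we set $\widehat T^{(s)}=0$ if $\widehat\sigma=0$. On $\cE_s$, put $p^{(s)}=2\{1-\Phi(|\widehat T^{(s)}|)\}$, with $\Phi$ the standard normal distribution function. The final $p$-value is $p(j,k)=2\min\{p^{(1)},p^{(2)}\}$.

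\section{Bidirectional Theory}\label{sec:theory}

Let $\mathrm{TV}(x)=\sup_A|\prob(X_k\in A\mid X_\cM=x)-\prob\{\mathbb G(x,Z)\in A\}|$, where $A$ ranges over the Borel sets and $\cM,\mathbb G$ are held fixed. The two learning errors and the variance of the numerator are
\[
e_1=\|(\widehat g-g)(X_\cM)\|_{2,s},\qquad e_2=\|\mathrm{TV}(X_\cM)\|_{2,s},\qquad v=n\Var(\widehat I\mid\cF_s).
\]
We impose the following conditions for $s=1,2$. Conditions (D2) and (D5) are needed only on $\cE_s$.

\begin{enumerate}[({D}1)]
\item The probability that $\PA_j\subseteq\AC_j\subseteq\DS_j^c-\{j\}$ tends to one.
\item $e_1e_2=o_p(n^{-1/2})$ and $\|\widehat g(X_\cM)\|_{4,s}=O_p(1)$.
\item There is a fixed summable sequence $\rho(q)\ge0$ such that
\[
|\prob(A\cap A')-\prob(A)\prob(A')|\le\rho(t-r)^2
\]
for all $i$, all $1\le r<t\le T$, $A\in\sigma(\X_{i,1},\ldots,\X_{i,r})$ and $A'\in\sigma(\X_{i,t},\ldots,\X_{i,T})$.
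\item $K/n\to0$, and either $K=T$ or $K\to\infty$.
\item $1/v=O_p(1)$.
\end{enumerate}

These conditions follow from the hypotheses of Theorem 2 of SZL, as we now verify. Condition (D1) is their (C1). Their (C2) requires $\widehat g$ to be uniformly bounded, and the two mean squared errors to be $O(n^{-2\kappa_1})$ and $O(n^{-2\kappa_2})$, with $\kappa_1,\kappa_2>0$ and $\kappa_1+\kappa_2>1/2$. This gives (D2) by Markov's inequality. They also require the variance $v$ to exceed a positive constant for each of the $B$ candidates, which gives (D5).

Their (C3) and (C4) allow two cases. In the first, $T$ is bounded by some $T_0$, $K=T$, and no mixing is assumed. Then (D3) holds with $\rho(q)=\mathbf 1\{q<T_0\}$, and (D4) holds because $K/n=2/N\to0$. In the second, $T^{1/(1+\kappa_3)}\ll K\ll NT$, and the $\beta$-mixing coefficients satisfy $\sum_q q^{\kappa_3}\beta(q)<\infty$, where
\begin{equation}\label{eq:kappa}
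\kappa_3>\max\big[\{2\min(\kappa_1,\kappa_2)\}^{-1}-1,\;2\big].
\end{equation}
Then (D4) is immediate. The left side in (D3) is at most $\beta(t-r)$, so we may take $\rho=\beta^{1/2}$. This sequence is summable, since $\{\sum_q\beta(q)^{1/2}\}^2\le\sum_q q^{\kappa_3}\beta(q)\cdot\sum_q q^{-\kappa_3}$.

\begin{theorem}[Size]\label{thm}
Assume \eqref{eq:model}, (D1)--(D5) and $H_0(j,k)$. Let $M\ge1$ vary arbitrarily with the sample size. As $NT\to\infty$,
\begin{enumerate}[(a)]
\item the statistic is asymptotically standard normal whenever it is computed: for $s=1,2$,
\[
\Delta_s:=\mathbf 1(\cE_s)\,\sup_x\big|\prob(\widehat T^{(s)}\le x\mid\cF_s)-\Phi(x)\big|\stackrel{p}{\to}0;
\]
\item $\prob\{p(j,k)\le\alpha\}\le\alpha+o(1)$ for every $0<\alpha<1$.
\end{enumerate}
\end{theorem}

We add three remarks. First, taking expectations in (a) gives $\widehat T^{(s)}\stackrel{d}{\to}N(0,1)$ given $\cE_s$, provided that $\prob(\cE_s)$ stays away from zero. SZL leave the event $\cE_s$ implicit. We use it only to know that $k\notin\DS_j$. So if $k\notin\DS_j$, and the statistic is always computed, with (D2) and (D5) holding throughout, then the same proof gives the unconditional limit.

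Second, the verification above needs only $\kappa_3>1$. The link \eqref{eq:kappa} between the mixing rate and the learning rates can therefore be dropped, as can the polynomial lower bound on $K$. Moreover, the first step of the proof in SZL takes $M$ proportional to $NT$, whereas here $M=1$ suffices.

Third, we do not treat the separate power result of SZL, their Theorem 3. It keeps the variance lower bound for every candidate and lets $B\to\infty$. With the variance taken given $\cF_s$, these two requirements conflict; see Section \ref{sec:floor}. This is also why we impose (D5) on the selected function only.

\appendix

\section{Proofs}

Section \ref{sec:proof} deduces the theorem from one lemma, which is proved in Section \ref{sec:lemma}. Throughout, let
\[
C=1+16\sum_{q\ge1}\rho(q),\qquad \delta(L)=\sum_{q\ge1}\min(1,q/L)\,\rho(q).
\]
By dominated convergence, $\delta(L)\to0$ as $L\to\infty$.

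\subsection{Proof of Theorem \ref{thm}}\label{sec:proof}

Step 1 describes the scores given the training half. Steps 2 and 3 apply Lemma \ref{lem} to the numerator and to the denominator. Step 4 concludes.

\medskip\noindent\textbf{Step 1}.
Given $\cF_s$, the scores have the common law of $W=\{X_j-\widehat g(X_\cM)\}R$, where $R$ is $R_{i,t}$ computed from $X$. Since $|R|\le2$, (D2) gives $\|W\|_{4,s}=O_p(1)$.

Let $\mu=\E_sW$, and suppose that $\cE_s$ and the inclusions in (D1) hold. Then $\cM\cup\{k\}$ contains neither $j$ nor a descendant of $j$. By \eqref{eq:model}, $(X_k,X_\cM)$ is a function of the errors other than $\varepsilon_j$, so $\varepsilon_j$ is independent of $(X_\cM,R)$. Under the null, $\PA_j\subseteq\cM$, and hence $X_j=g(X_\cM)+\varepsilon_j$. Also $|\E_s(R\mid X_\cM)|\le2\,\mathrm{TV}(X_\cM)$, whatever the value of $M$. By the Cauchy--Schwarz inequality,
\[
|\mu|=\big|\E_s\{(g-\widehat g)(X_\cM)\,\E_s(R\mid X_\cM)\}\big|\le2e_1e_2 .
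\]
By (D1), (D2) and (D5), there are therefore constants $\eta_n\to0$ such that the $\cF_s$-measurable events
\[
\Omega_c=\cE_s\cap\big\{\|W-\mu\|_{4,s}\le c,\;\; v\ge1/c,\;\;\sqrt n|\mu|\le\eta_n\big\}
\]
satisfy
\begin{equation}\label{eq:good}
\lim_{c\to\infty}\limsup_{n\to\infty}\prob(\cE_s\setminus\Omega_c)=0 .
\end{equation}

Given $\cF_s$, the whole list $W_1,\ldots,W_n$ obeys the mixing bound in (D3). Indeed, if positions $r<t$ belong to different subjects, the scores up to $r$ are independent of those from $t$ on. If they belong to the same subject, the two groups involve, apart from that subject's trajectory, disjoint collections of independent trajectories and noise vectors. Fix these two collections, apply (D3), and integrate over their product law.

Now fix $c$, and take any sequence of training outcomes in $\Omega_c$, possibly along a subsequence of sample sizes. We show that $\widehat T^{(s)}\stackrel{d}{\to}N(0,1)$ under the resulting conditional laws, to which $\E$ and $\Var$ refer in Steps 2 and 3. Dividing the scores by $c$ leaves the statistic unchanged. So we may assume that $\xi_t=W_t-\mu$ satisfies $\|\xi_t\|_4\le1$, that $v$ is bounded away from zero, and that $\sqrt n\mu\to0$. Lemma \ref{lem} then applies. We take $L=\lceil n^{1/8}\rceil$, so that $\delta(L)\to0$ and $L^2n^{-1/2}\to0$.

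\medskip\noindent\textbf{Step 2}.
Let $S=n^{-1/2}\sum_t\xi_t$, which has variance $v$. For real $u$, Lemma \ref{lem} with $a_t=u/\sqrt{nv}$ gives
\[
\big|\E e^{\ii uS/\sqrt v}-e^{-u^2/2}\big|\le\frac{40u^2\delta(L)}{v}+\frac{|u|^3L^2}{v^{3/2}\sqrt n}\to0 .
\]
Thus $S/\sqrt v\stackrel{d}{\to}N(0,1)$.

\medskip\noindent\textbf{Step 3}.
Let $Y_\ell=K^{-1/2}\sum_{t\in\text{batch }\ell}\xi_t$, and let $\Gamma$ be the covariance matrix of $(Y_1,\ldots,Y_J)$. By the variance bound in Lemma \ref{lem}, the eigenvalues of $\Gamma$ lie in $[0,C]$. Put
\[
Q=\frac1J\sum_{\ell=1}^JY_\ell^2,\qquad \tau=\E Q=\frac{\operatorname{tr}\Gamma}{J}\le C .
\]
Expanding the square gives $\widehat\sigma^2=Q-S^2/J$. Since $\E S^2\le C$, and $J\to\infty$ by (D4), we have $\widehat\sigma^2=Q+o_p(1)$.

Let $\gamma\sim N(0,I_J)$ be independent of the scores. For fixed $\lambda>0$, take the weights $a_t=(\lambda/n)^{1/2}\gamma_\ell$ for $t$ in batch $\ell$, so that $S_a=\sum_ta_t\xi_t=(\lambda/J)^{1/2}\sum_\ell\gamma_\ell Y_\ell$. Integrating over $\gamma$ first gives
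\[
\E e^{\ii S_a}=\E e^{-\lambda Q/2}.
\]
Given $\gamma$, on the other hand, $S_a$ has variance $\lambda\gamma^\top\Gamma\gamma/J$. The variable $\gamma^\top\Gamma\gamma/J$ has mean $\tau$ and variance $2\operatorname{tr}(\Gamma^2)/J^2\le2C^2/J$. Also $\E\sum_ta_t^2=\lambda$ and $\E\sum_t|a_t|^3\le2\lambda^{3/2}n^{-1/2}$. Applying Lemma \ref{lem} given $\gamma$, and then averaging, we get
\[
\big|\E e^{-\lambda Q/2}-e^{-\lambda\tau/2}\big|\le40\lambda\,\delta(L)+\frac{2\lambda^{3/2}L^2}{\sqrt n}+\frac{\lambda C}{\sqrt J}\to0 .
\]
The cases $\lambda=2$ and $\lambda=4$ give $\E(e^{-Q}-e^{-\tau})^2\to0$. As $\tau$ is bounded, $Q-\tau\stackrel{p}{\to}0$.

Finally, $v-\tau=(2/n)\sum\Cov(\xi_r,\xi_t)$, where the sum is over $r<t$ in different batches. If $K=T$, the batches are independent subjects and the sum vanishes. Otherwise $K\to\infty$. At most $n\min(1,q/K)$ of the pairs have $t-r=q$, so \eqref{eq:dav} below gives $|v-\tau|\le16\,\delta(K)\to0$. Hence $\widehat\sigma^2/v\stackrel{p}{\to}1$.

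\medskip\noindent\textbf{Step 4}.
By Slutsky's theorem, $\widehat T^{(s)}=(S+\sqrt n\mu)/\widehat\sigma\stackrel{d}{\to}N(0,1)$. The distribution functions converge uniformly because $\Phi$ is continuous. The sequence of training outcomes was arbitrary, so $\Delta_s\to0$ uniformly on $\Omega_c$. Together with \eqref{eq:good}, this proves (a).

Since $0\le\Delta_s\le1$, we also have $\E\Delta_s\to0$, where the expectation is now unconditional. As $p^{(s)}=1$ outside $\cE_s$,
\[
\prob\{p(j,k)\le\alpha\}\le\sum_{s=1}^2\prob\big\{\cE_s,\;|\widehat T^{(s)}|\ge\Phi^{-1}(1-\alpha/4)\big\}
\le\sum_{s=1}^2\Big(\frac\alpha2+2\E\Delta_s\Big)=\alpha+o(1).
\]
This is (b). \hfill$\Box$

\subsection{An auxiliary lemma}\label{sec:lemma}

Let $\xi_1,\ldots,\xi_n$ be centered real variables with $\|\xi_t\|_4\le1$. Suppose that $|\prob(A\cap A')-\prob(A)\prob(A')|\le\rho(t-r)^2$ whenever $r<t$, $A\in\sigma(\xi_1,\ldots,\xi_r)$ and $A'\in\sigma(\xi_t,\ldots,\xi_n)$. Davydov's inequality \citep[Corollary A.2]{HH} states that real variables $U$ and $V$, measurable for the first and the second of these $\sigma$-fields respectively, satisfy
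\begin{equation}\label{eq:dav}
|\Cov(U,V)|\le8\,\rho(t-r)\,\|U\|_4\|V\|_4 .
\end{equation}
For complex variables, put $\Cov(U,V)=\E(UV)-\E U\,\E V$. Splitting into real and imaginary parts gives \eqref{eq:dav} with $32$ in place of $8$.

\begin{lemma}\label{lem}
For $a\in\mathbb R^n$, let $S_a=\sum_ta_t\xi_t$. Then $\Var(S_a)\le C\sum_ta_t^2$, and for every integer $L\ge1$,
\[
\big|\E e^{\ii S_a}-e^{-\Var(S_a)/2}\big|\le40\,\delta(L)\sum_ta_t^2+L^2\sum_t|a_t|^3 .
\]
\end{lemma}

\noindent\textit{Proof}.
For each $q$ we have $\sum_t|a_ta_{t+q}|\le\sum_ta_t^2$. With \eqref{eq:dav}, this gives the variance bound.

Cut $\{1,\ldots,n\}$ after every index in one residue class modulo $L$. This produces adjacent blocks of length at most $L$. A pair $r<t$ is separated by a fraction $\min\{1,(t-r)/L\}$ of the $L$ classes. By averaging, we can choose the class so that
\[
D:=\sum_{r<t\text{ in different blocks}}|a_ra_t|\,\rho(t-r)\le\delta(L)\sum_ta_t^2 .
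\]
Let $U_1,U_2,\ldots$ be the sums of $a_t\xi_t$ over the successive blocks.

Write $z_t=e^{\ii a_t\xi_t}$, so that $|z_t|=1$ and $\|z_t-1\|_4\le|a_t|$. If block $l$ is $\{b+1,\ldots,b'\}$, then
\begin{align*}
e^{\ii(U_1+\cdots+U_{l-1})}-1&=\sum_{r\le b}z_1\cdots z_{r-1}(z_r-1),\\
e^{\ii U_l}-1&=\sum_{b<t\le b'}(z_t-1)z_{t+1}\cdots z_{b'} .
\end{align*}
The $r$th term of the first sum depends only on $\xi_1,\ldots,\xi_r$, and the $t$th term of the second only on $\xi_t,\ldots,\xi_n$. So although the blocks touch, we can apply \eqref{eq:dav} to each pair of terms at its own distance $t-r$:
\[
\big|\Cov\big(e^{\ii(U_1+\cdots+U_{l-1})},e^{\ii U_l}\big)\big|\le32\sum_{r\le b<t\le b'}|a_ra_t|\,\rho(t-r).
\]
Splitting off the blocks one at a time, and using $|\E e^{\ii U_l}|\le1$, we obtain
\begin{equation}\label{eq:one}
\Big|\E e^{\ii S_a}-\prod_l\E e^{\ii U_l}\Big|\le32D .
\end{equation}

Next let $G_l$ be centered normal with the variance of $U_l$. Then $\E|G_l|^3\le2\Var(U_l)^{3/2}\le2\E|U_l|^3$. The first two moments of $U_l$ and $G_l$ agree, so Taylor's formula and H\"older's inequality give
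\[
\big|\E e^{\ii U_l}-e^{-\Var(U_l)/2}\big|\le\frac{\E|U_l|^3+\E|G_l|^3}{6}\le\E|U_l|^3\le L^2\sum_{t\in\text{block }l}|a_t|^3 .
\]
All factors have modulus at most one, and therefore
\begin{equation}\label{eq:two}
\Big|\prod_l\E e^{\ii U_l}-e^{-\sum_l\Var(U_l)/2}\Big|\le L^2\sum_t|a_t|^3 .
\end{equation}
Finally, $|\Var(S_a)-\sum_l\Var(U_l)|\le16D$ by \eqref{eq:dav}. Replacing $\sum_l\Var(U_l)$ by $\Var(S_a)$ in the exponent thus costs at most $8D$. Adding this to \eqref{eq:one} and \eqref{eq:two} proves the lemma. \hfill$\Box$

\section{An Additional Result on the Variance Condition}\label{sec:floor}

This section justifies the third remark in Section \ref{sec:theory} and is not used in the proof of Theorem \ref{thm}. Assume conditions (C2) and (C3) of SZL with $\kappa_3>1$, and let $B\to\infty$. We show that, on $\cE_s$, the smallest of the $B$ conditional variances tends to zero in probability.

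Take the candidate $h=\cos(\omega X_k)$ with the smallest $|\omega|$, so that $\omega=o_p(1)$, and define $R$, $W$ and $v$ from it. Since $0\le1-h\le\min(2,\omega^2X_k^2/2)$,
\[
\E_s|R|\le2\E_s\{1-\cos(\omega X_k)\}+2e_2\le\omega^2\,\E X_k^2+2e_2=o_p(1).
\]
As $|R|\le2$, it follows that $\|R\|_{4,s}=o_p(1)$, and so $\E_sW^2=o_p(1)$ by the Cauchy--Schwarz inequality. For each fixed $L$, \eqref{eq:dav} gives
\[
v\le(2L+1)\,\E_sW^2+16\,\|W\|_{4,s}^2\sum_{q>L}\rho(q).
\]
Letting $n\to\infty$ and then $L\to\infty$ shows that $v=o_p(1)$.

\end{document}
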